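# Sharp worst-case rank bounds for inverse problems with operator valued data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study low-rank approximations of forward operators $\mathcal T(c)=\mathcal V'\mathcal D(c)\,\mathcal U$ with values in the Hilbert–Schmidt class. Dölz, Egger, and Schlottbom showed that rank $O(\delta^{-1/\beta})$ suffices for accuracy $\delta$ if the singular values of $\mathcal V$ and $\mathcal U$ decay like $k^{-\alpha}$ and $k^{-\beta}$, with $\beta>1/2$ and $\alpha>\beta+1/2$. We treat all compact $\mathcal U,\mathcal V$ for which $\mathcal T$ is well defined for every bounded $\mathcal D$. In the worst case over $\mathcal D$, we determine the singular values of $\mathcal T$ and the minimal error of deterministic methods based on $N$ evaluations of $\mathcal T$ and its adjoint. Both results hold up to absolute constants in the error and in $N$. For algebraic decay, the rank bound $O(\delta^{-1/\beta})$ holds as soon as $\alpha>\max\{\beta,1/2\}$, and randomly encoded sources and detectors attain it with high probability. Deterministic methods reach this order for all $\mathcal D$ only if $\alpha>\beta+1/2$, and a sparse tensor product approximation is always optimal among them. For three-dimensional fluorescence tomography, the rank bound improves from $\delta^{-8/3}$ to $\delta^{-4/3}\log(1/\delta)$.

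## 1. Introduction

Many tomographic experiments record one number for each pair of a source and a detector. After linearization, they lead to an equation

$$\mathcal T(c)=\mathcal M^\delta,\qquad \mathcal T(c)=\mathcal V'\,\mathcal D(c)\,\mathcal U, \tag{1.1}$$

for a parameter $c$ in a Hilbert space $\mathbb X$. The data $\mathcal M^\delta$ form a Hilbert–Schmidt operator from the source space $\mathbb Y$ to the dual of the detector space $\mathbb Z$. The compact operators $\mathcal U$ and $\mathcal V$ map sources and detectors to their fields, and $\mathcal D(c)$ couples the two fields.

### 1.1. Model reduction

The data space is very large, so one replaces $\mathcal T$ by $\mathcal Q\mathcal T$, where $\mathcal Q$ is an orthogonal projection of small rank with

$$\|\mathcal T-\mathcal Q\mathcal T\|\lesssim\delta. \tag{1.2}$$

Dölz, Egger, and Schlottbom [8] construct $\mathcal Q$ from a hyperbolic cross in the singular bases of $\mathcal U$ and $\mathcal V$, and then recompress by a singular value decomposition. Their central estimate [8, Lemma 2.5] assumes

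$$\sigma_k(\mathcal V)\lesssim k^{-\alpha},\qquad \sigma_k(\mathcal U)\lesssim k^{-\beta}, \tag{1.3}$$

with $\beta>1/2$ and $\alpha>\beta+1/2$. It gives $\sigma_N(\mathcal T)\lesssim N^{-\beta}$, and (1.2) with rank $O(\delta^{-1/\beta})$.

Sources and detectors usually have the same smoothing properties, that is, $\alpha=\beta$. The estimate can then be used only with a rate below $\alpha-1/2$. For $\alpha\le1$ it does not apply, and one is left with the rank $O(\delta^{-2/\alpha})$ of the full tensor product [8, Lemma 2.4]. This happens for the model problem of [8] in three dimensions.

### 1.2. Low-rank approximations

The worst case over $\mathcal D$ is governed by the map $A\mapsto\mathcal V'A\,\mathcal U$ from the operator norm to the Hilbert–Schmidt norm. The quantities studied below are essentially its Weyl numbers [18] and its Gelfand numbers. If $\mathcal U$ and $\mathcal V$ are identity matrices, its approximation and Gelfand numbers are known from work on Schatten class embeddings [13, 14]. The same map with the operator norm on both sides is studied in [1], and related compression estimates are used to prove instability of inverse problems [7]. Hyperbolic crosses for operator equations go back to Pereverzev [17], and lower complexity bounds by Gelfand numbers appear in [10].

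Randomized low-rank approximation is surveyed in [12]. Encoded sources are established in seismic imaging [15], and Aslan, de Sturler, and Kilmer [2] combine random with optimized sources and detectors. Sketches with rank-one rows are analyzed for inverse problems in [6] and for general matrices in [3, 5]. Such results compare a sketch with a given subspace or with the best low-rank approximation. They do not determine the rank that (1.1) requires.

### 1.3. Contributions and outline of the paper

We introduce two explicit sequences $\rho_N$ and $\eta_N$, which depend only on the singular values of $\mathcal U$ and $\mathcal V$. The only decay assumption is $\sum_k\sigma_k(\mathcal U)^2\sigma_k(\mathcal V)^2<\infty$. In the worst case over $\|\mathcal D\|\le1$, and up to absolute constants in the error and in $N$, we prove the following.

- The $N$th singular value of $\mathcal T$ has the order $\rho_N$ (Theorem 2.5).
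- The best deterministic method using $N$ evaluations of $\mathcal T$ and $\mathcal T^\star$ has an error of order $\eta_N$. A sparse tensor product projection attains this error (Theorem 2.8).
- A randomized method with $O(N)$ evaluations attains the error $\rho_N$ with high probability (Theorem 2.10).

For $\alpha\ge\beta>1/2$ in (1.3), the resulting ranks are as follows, with $L=\log(1/\delta)$ and any $\varepsilon>0$.

| regime | [8, Lemma 2.5] | optimal deterministic method | truncated SVD, and randomized method |
|---|---|---|---|
| $\alpha>\beta+\frac12$ | $\delta^{-1/\beta}$ | $\delta^{-1/\beta}$ | $\delta^{-1/\beta}$ |
| $\alpha=\beta+\frac12$ | $\delta^{-1/\beta-\varepsilon}$ | $\delta^{-1/\beta}L^{1+1/(2\beta)}$ | $\delta^{-1/\beta}$ |
| $\beta<\alpha<\beta+\frac12$ | $\delta^{-2/(2\alpha-1)-\varepsilon}$, if $\alpha>1$ | $\delta^{-4/(2\alpha+2\beta-1)}$ | $\delta^{-1/\beta}$ |
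| $\alpha=\beta$ | $\delta^{-2/(2\beta-1)-\varepsilon}$, if $\beta>1$ | $\delta^{-4/(4\beta-1)}$ | $\delta^{-1/\beta}L$ |

The last two columns are sharp in the worst case over $\mathcal D$ whenever (1.3) is sharp. The lower bounds do not exclude better results for a particular, known $\mathcal D$.

Section 2 contains the analysis. Section 3 applies it to fluorescence tomography, and Section 4 shows how to solve (1.1) directly from the encoded measurements.

## 2. Analysis of the reduced order models

### 2.1. Notation

The spaces $\mathbb X,\mathbb Y,\mathbb Z,\mathbb U,\mathbb V$ are real, separable, infinite-dimensional Hilbert spaces. All upper bounds also cover finite-dimensional spaces, by extending the operators by zero. We write $\mathcal L$ and $\mathbb{HS}$ for the bounded and the Hilbert–Schmidt operators, a prime for duals, and a star for adjoints.

For matrices, $\|A\|$ is the spectral norm, $\|A\|_F$ is the Frobenius norm, and $A\circ B$ is the entrywise product. The Euclidean norm is $|\cdot|$, and $[N]=\{1,\dots,N\}$. Constants in $\lesssim$ and $\simeq$ are independent of $N$ and $\delta$.

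We use three facts about arrays with independent standard Gaussian entries. Let $B\in\mathbb R^{n\times n}$ be fixed, and let $g\in\mathbb R^n$, $X\in\mathbb R^{n\times N}$, and $G\in\mathbb R^{N\times N\times N}$ be such arrays. Then

$$\mathbb E|Bg|\ge\sqrt{2/\pi}\,\|B\|_F, \tag{2.1}$$

$$\mathbb E\min_{|c|=1}|BXc|\ge\mathbb E|Bg|-\sqrt N\,\|B\|, \tag{2.2}$$

$$\mathbb E\max_{|x|=|y|=|c|=1}\sum_{k,\ell,j}G_{k\ell j}x_ky_\ell c_j\le3\sqrt N. \tag{2.3}$$

The first is Jensen's inequality in the singular basis of $B$. The second is Gordon's min-max inequality [11]. The third follows from the Sudakov–Fernique comparison with a sum of three independent linear Gaussian processes, since $1-t_1t_2t_3\le\sum_i(1-t_i)$ on $[-1,1]^3$.

### 2.2. Preliminaries and basic assumptions

**Assumption 2.1.** The operators $\mathcal U:\mathbb Y\to\mathbb U$ and $\mathcal V:\mathbb Z\to\mathbb V$ are compact, and their singular values $\mu_\ell$ and $\nu_k$ satisfy $\sum_k\nu_k^2\mu_k^2<\infty$.

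This assumption is in force throughout. We call $\mathcal D\in\mathcal L(\mathbb X,\mathcal L(\mathbb U,\mathbb V'))$ *admissible* if $\|\mathcal D\|\le1$. General bounded $\mathcal D$ are covered by scaling.

Choose orthonormal sequences such that

$$\mathcal U=\sum_{\ell\ge1}\mu_\ell(\cdot,y_\ell)u_\ell,\qquad \mathcal V=\sum_{k\ge1}\nu_k(\cdot,z_k)v_k.$$

Let $z\otimes y\in\mathbb{HS}(\mathbb Y,\mathbb Z')$ represent the measurement with source $y$ and detector $z$, that is, $(\mathcal M,z\otimes y)=\langle\mathcal My,z\rangle$. The operators $\mathcal E_{k\ell}=z_k\otimes y_\ell$ are orthonormal, and

$$\mathcal T(c)=\sum_{k,\ell}w_{k\ell}\,G(c)_{k\ell}\,\mathcal E_{k\ell},\qquad w_{k\ell}=\nu_k\mu_\ell,\qquad G(c)_{k\ell}=\langle\mathcal D(c)u_\ell,v_k\rangle. \tag{2.4}$$

For admissible $\mathcal D$ we have $\|G(c)\|\le\|c\|$. Conversely, every linear matrix-valued map $G$ with this property arises from an admissible $\mathcal D$. The weights $w_{k\ell}$ are nonincreasing in both indices.

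For $\Lambda\subset\mathbb N^2$, let $\mathcal Q_\Lambda$ be the orthogonal projection onto the span of the $\mathcal E_{k\ell}$ with $(k,\ell)\in\Lambda$. We use index sets whose rows and columns start on the diagonal. For finitely supported sequences $a,b$ of nonnegative integers, put

$$\Lambda(a,b)=\{(k,\ell):k\le\ell<k+a_k\}\cup\{(k,\ell):\ell\le k<\ell+b_\ell\},$$

$$\eta(a,b)^2=\sum_{k\ge1}\big(w_{k,k+a_k}^2+w_{k+b_k,k}^2\big).$$

**Lemma 2.2.** *For admissible $\mathcal D$, the operator $\mathcal T:\mathbb X\to\mathbb{HS}(\mathbb Y,\mathbb Z')$ is compact, and*

$$\|\mathcal T-\mathcal Q_{\Lambda(a,b)}\mathcal T\|\le\eta(a,b).$$

*Proof.* Let $\|c\|\le1$ and $A=G(c)$. A pair $(k,\ell)\notin\Lambda(a,b)$ satisfies $\ell\ge k+a_k$ or $k\ge\ell+b_\ell$. All rows and columns of $A$ have norm at most one. Hence

$$\sum_{(k,\ell)\notin\Lambda(a,b)}w_{k\ell}^2A_{k\ell}^2\le\sum_kw_{k,k+a_k}^2\sum_\ell A_{k\ell}^2+\sum_\ell w_{\ell+b_\ell,\ell}^2\sum_kA_{k\ell}^2\le\eta(a,b)^2.$$

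The choice $a=b=0$ shows that $\mathcal T$ is bounded. The choice $a_k=b_k=\max\{N+1-k,0\}$ gives

$$\|\mathcal T-\mathcal Q_{[N]^2}\mathcal T\|^2\le\sum_{k\le N}\big(w_{k,N+1}^2+w_{N+1,k}^2\big)+2\sum_{k>N}w_{kk}^2. \tag{2.5}$$

This tends to zero by dominated convergence, so $\mathcal T$ is compact. ∎

The summability in Assumption 2.1 cannot be dropped. Indeed, for a unit vector $x$ and $G(c)=(c,x)I$, one has $\|\mathcal T(x)\|^2=\sum_kw_{kk}^2$.

### 2.3. Decay of the singular values

Let $\tau_N$ be the $N$th largest of the weights $w_{k\ell}$, counted with multiplicity, and define

$$\rho_N^2=\frac1N\sum_{k,\ell\le N}\min\{w_{k\ell},\tau_N\}^2+\sum_{k>N}w_{kk}^2. \tag{2.6}$$

By monotonicity, $w_{k\ell}\le\tau_N$ whenever $k\ell\ge N$. Also, a set $\Gamma$ of $N$ pairs carrying the $N$ largest weights can be chosen inside $[N]^2$. In particular, $\rho_N\ge\tau_N$. We fix such a set and write

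$$\mathcal R=\mathcal Q_{[N]^2\setminus\Gamma}\,\mathcal T.$$

**Lemma 2.3.** *For admissible $\mathcal D$,*

$$\|\mathcal T-\mathcal Q_{[N]^2}\mathcal T\|^2\le2\rho_N^2\qquad\text{and}\qquad\|\mathcal R\|_{\mathbb{HS}}^2\le N\rho_N^2.$$

*Proof.* For $k,\ell\le N$ we have $w_{k,N+1}\le\min\{w_{k\ell},\tau_N\}$. Averaging the squares over $\ell$ shows that $\sum_{k\le N}w_{k,N+1}^2$ is bounded by the first term in (2.6). The same holds for $\sum_{k\le N}w_{N+1,k}^2$, so (2.5) gives the first estimate.

By (2.4), $\|\mathcal T^\star\mathcal E_{k\ell}\|\le w_{k\ell}$, and $w_{k\ell}\le\tau_N$ outside $\Gamma$. Summing the squares over $[N]^2\setminus\Gamma$ gives the second estimate. ∎

For the lower bound, we need couplings which are large in many parameter directions at once.

**Lemma 2.4.** *Let $W\in\mathbb R^{N\times N}$ have nonnegative entries, and let $\tau$ be the $N$th largest of them. There is a linear map $G:\mathbb R^N\to\mathbb R^{N\times N}$ such that, for all $c$,*

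$$\|G(c)\|\le|c|,\qquad\|W\circ G(c)\|_F^2\ge\frac{|c|^2}{8\pi N}\sum_{k,\ell}\min\{W_{k\ell},\tau\}^2.$$

*Proof.* Write $\|G\|=\max_{|c|=1}\|G(c)\|$, and let

$$s=\max_{\|G\|\le1}\ \min_{|c|=1}\|W\circ G(c)\|_F.$$

Placing the coordinates of $c$ at the positions of the $N$ largest entries of $W$ gives a map with $\|G(c)\|\le\|G(c)\|_F=|c|$. Hence $s\ge\tau$.

Let $\widetilde W_{k\ell}=\min\{W_{k\ell},\tau\}$. By homogeneity, every $G$ satisfies

$$\min_{|c|=1}\|\widetilde W\circ G(c)\|_F\le s\|G\|.$$

Take $G$ standard Gaussian and pass to expectations. On the left, apply (2.1) and (2.2) to the diagonal matrix $B$ with the entries $\widetilde W_{k\ell}$. On the right, apply (2.3). This yields

$$\sqrt{2/\pi}\,\|\widetilde W\|_F-\sqrt N\,\tau\le3\sqrt N\,s.$$

Since $\tau\le s$, we obtain $\|\widetilde W\|_F^2\le8\pi Ns^2$. ∎

**Theorem 2.5.** *Let Assumption 2.1 hold, and let $s_N$ be the supremum of $\sigma_N(\mathcal T)$ over all admissible $\mathcal D$. Then, for all $N,n\ge1$,*

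$$s_N\ge\tfrac18\rho_N\qquad\text{and}\qquad s_{N+n}\le(2+N/n)^{1/2}\rho_N.$$

*In particular, $s_{2N}\le\sqrt3\,\rho_N$.*

*Proof.* *Step 1: upper bound.* We have $n\,\sigma_n(\mathcal R)^2\le\|\mathcal R\|_{\mathbb{HS}}^2\le N\rho_N^2$. Hence there is a subspace of codimension at most $N+n-1$ on which $\mathcal Q_\Gamma\mathcal Tc=0$ and $\|\mathcal Rc\|^2\le(N/n)\rho_N^2\|c\|^2$. By orthogonality and Lemma 2.3,

$$\|\mathcal Tc\|^2\le\|\mathcal Q_\Gamma\mathcal Tc\|^2+\|\mathcal Rc\|^2+2\rho_N^2\|c\|^2\qquad\text{for all }c\in\mathbb X. \tag{2.7}$$

The min-max principle now gives the upper bound.

*Step 2: lower bound.* Identify $\mathbb R^N$ with a subspace of $\mathbb X$, and let the maps below vanish on its orthogonal complement. Lemma 2.4 with $W=(w_{k\ell})_{k,\ell\le N}$ shows that the first term in (2.6) is at most $8\pi s_N^2$.

Lemma 2.4 with all entries of $W$ equal to one gives a map $G_0$ with $\|G_0(c)\|\le|c|$ and $\|G_0(c)\|_F^2\ge N|c|^2/(8\pi)$. The block diagonal map $G(c)=\operatorname{diag}(G_0(c),G_0(c),\dots)$ is admissible. For $|c|=1$ it satisfies

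$$\|w\circ G(c)\|_F^2\ge\frac N{8\pi}\sum_{j\ge1}w_{jN,jN}^2\ge\frac1{8\pi}\sum_{k\ge N}w_{kk}^2.$$

So the second term in (2.6) is also at most $8\pi s_N^2$. Thus $\rho_N^2\le16\pi s_N^2\le64s_N^2$. ∎

**Remark 2.6.** The couplings in Step 2 depend on $N$. If we instead identify $\mathbb X$ with $\ell^2(\mathbb N^2)$ and put $G(c)=c$, then $\sigma_N(\mathcal T)=\tau_N$ for all $N$. Whenever $\rho_N\simeq\tau_N$, this single operator has singular values of the order $\rho_N$.

### 2.4. Optimal sparse tensor product approximation

A *deterministic method with $N$ evaluations* has full knowledge of $\mathcal U$ and $\mathcal V$. It obtains information on $\mathcal D$ only through at most $N$ evaluations of the form $\mathcal T(c)$ or $\mathcal T^\star\mathcal M$. Each argument may depend on all earlier results, and the output $\widetilde{\mathcal T}$ may be any operator. Put

$$e_N=\inf_{\text{methods}}\ \sup_{\mathcal D\text{ admissible}}\|\mathcal T-\widetilde{\mathcal T}\|.$$

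This class contains Krylov methods with deterministic starting vectors. It also contains every approximation $\mathcal Q\mathcal T$ with an orthogonal projection of rank $N$ that is independent of $\mathcal D$, and therefore the hyperbolic cross of [8]. We compare $e_N$ with

$$\eta_N=\inf\Big\{\eta(a,b):\sum_k(a_k+b_k)\le N\Big\}. \tag{2.8}$$

The infimum is attained, by compactness under pointwise convergence and dominated convergence.

The next lemma is the main step. Its first part is the familiar extreme point argument for the unweighted case, compare [13, 14]. The second part deals with the weights. It reads off the row lengths $a_k$ from the second-order optimality condition for an extremal matrix.

**Lemma 2.7.** *Let $N\ge1$, and let $\mathbb W$ be a subspace of codimension at most $N$ in the space of finitely supported real matrices. Put*

$$\omega=\sup\{\|w\circ A\|_F:A\in\mathbb W,\ \|A\|\le1\}.$$

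*Then there are sequences $a,b$, supported on $k<2\sqrt N$, with $\sum_k(a_k+b_k)\le6N$ and $\eta(a,b)^2\le6\omega^2$.*

*Proof.* Let $r=\lfloor\sqrt N\rfloor$.

*Step 1: the diagonal tail.* Partition $\mathbb N$ into consecutive intervals $I_1,I_2,\dots$ of length $2r$. Let $A_j$ maximize the Frobenius norm among the matrices in $\mathbb W$ that are supported in $I_j\times I_j$ and have spectral norm at most one.

Suppose that $n$ of the $2r$ singular values of $A_j$ are smaller than one. Consider the matrices whose row and column spaces lie in the spans of the corresponding singular vectors. They form a space of dimension $n^2$. If $n^2>N$, this space contains a nonzero $H\in\mathbb W$. Then $\|A_j\pm tH\|\le1$ for small $t>0$, and one of these two matrices has a larger Frobenius norm than $A_j$, a contradiction.

Hence $n\le r$ and $\|A_j\|_F^2\ge r$. The finite sums of the $A_j$ belong to $\mathbb W$ and have norm at most one. Therefore

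$$\omega^2\ge r\sum_{j\ge1}w_{2rj,2rj}^2\ge\frac12\sum_{k\ge2r}w_{kk}^2. \tag{2.9}$$

*Step 2: an extremal matrix for the leading rows.* We claim that there are nonnegative integers $a_1,\dots,a_{2r-1}$ with

$$\sum_{k<2r}a_k\le3N,\qquad\sum_{k<2r}w_{k,k+a_k}^2\le\omega^2. \tag{2.10}$$

Rows with $\nu_k=0$ do not contribute, and we set $a_k=0$ for them. Let $m\le2r-1$ be the number of remaining rows. We may assume $m\ge1$.

Put $K=3N+1$, and let $\mathbb W_0$ consist of the matrices in $\mathbb W$ that are supported in $[m]\times[K]$. This is a nonzero subspace of codimension at most $N$ in $\mathbb R^{m\times K}$.

Fix an integer $p\ge2$. Let $A$ maximize $\|w\circ A\|_F^2$ over $\mathbb W_0$ subject to $\operatorname{tr}[(AA^\top)^p]=1$, and denote the maximum by $\gamma$. The constraint implies $\|A\|\le1$, so $\gamma\le\omega^2$. By Hölder's inequality, the positive semidefinite matrix $Y=\gamma(AA^\top)^{p-1}$ satisfies

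$$\operatorname{tr}Y\le m^{1/p}\omega^2. \tag{2.11}$$

Let $H\in\mathbb W_0$ satisfy $AH^\top+HA^\top=0$. Then $(A\pm tH)(A\pm tH)^\top=AA^\top+t^2HH^\top$. By maximality and homogeneity,

$$\|w\circ(A\pm tH)\|_F^2\le\gamma\Big(\operatorname{tr}\big[(AA^\top+t^2HH^\top)^p\big]\Big)^{1/p}=\gamma+t^2\operatorname{tr}(H^\top YH)+O(t^4).$$

Averaging over the two signs and letting $t\to0$ gives

$$q(H):=\|w\circ H\|_F^2-\operatorname{tr}(H^\top YH)\le0.$$

The matrix $AH^\top+HA^\top$ is symmetric. Hence the quadratic form $q$ is nonpositive on a subspace of $\mathbb R^{m\times K}$ of codimension at most

$$N+m(m+1)/2\le N+r(2r-1)\le3N.$$

*Step 3: counting positive directions.* Let $\Sigma=\operatorname{diag}(\nu_1,\dots,\nu_m)$, and let $\zeta_1\le\dots\le\zeta_m$ be the eigenvalues of $Z=\Sigma^{-1}Y\Sigma^{-1}$. In terms of the columns $h_\ell$ of $H$,

$$q(H)=\sum_{\ell\le K}(\Sigma h_\ell)^\top(\mu_\ell^2I-Z)(\Sigma h_\ell).$$

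Define $a_k=\#\{\ell\le K:\mu_\ell^2>\zeta_k\}$ for $k\le m$. Then $q$ is positive definite on a subspace of dimension $\sum_ka_k$, and Step 2 implies $\sum_ka_k\le3N$. In particular $a_k<K$, so that

$$\mu_{k+a_k}^2\le\mu_{1+a_k}^2\le\zeta_k.$$

Ky Fan's minimum principle gives $\sum_{i\le k}\zeta_i\le\sum_{i\le k}Z_{ii}$ for every $k\le m$. Since $\nu_k$ is nonincreasing, summation by parts and (2.11) yield

$$\sum_{k\le m}w_{k,k+a_k}^2\le\sum_{k\le m}\nu_k^2\zeta_k\le\sum_{k\le m}\nu_k^2Z_{kk}=\operatorname{tr}Y\le m^{1/p}\omega^2.$$

Only finitely many vectors $(a_k)$ are possible, so one of them occurs for arbitrarily large $p$. This proves (2.10).

*Step 4: conclusion.* Set $a_k=0$ for $k\ge2r$. By (2.9) and (2.10), $\sum_kw_{k,k+a_k}^2\le3\omega^2$. The same argument for the transposed matrices provides $b$. ∎

**Theorem 2.8.** *Let Assumption 2.1 hold. Then, for all $N\ge1$,*

$$\tfrac1{\sqrt6}\,\eta_{6N}\le e_N\le\eta_N.$$

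*The upper bound is attained by $\mathcal Q_{\Lambda(a,b)}\mathcal T$, where $a,b$ minimize (2.8). Moreover,*

$$\eta_{2N}\le2N^{1/4}\rho_N. \tag{2.12}$$

*Proof.* The upper bound follows from Lemma 2.2, since $\Lambda(a,b)$ has at most $N$ elements.

For the lower bound, run a given method with $\mathcal D=0$. Let $c_i$ and $\mathcal M_j$ be the arguments of its forward and adjoint evaluations. Choose a unit vector $x\in\mathbb X$ orthogonal to all $c_i$. Let $\mathbb W$ consist of the finitely supported matrices with

$$\sum_{k,\ell}w_{k\ell}A_{k\ell}(\mathcal E_{k\ell},\mathcal M_j)=0\qquad\text{for all }j.$$

For $A\in\mathbb W$ with $\|A\|\le1$, the two couplings $G_\pm(c)=\pm(c,x)A$ are admissible and return zero in each of these evaluations. The method therefore takes the same steps and gives the same output for both. The two forward operators have distance $2\|w\circ A\|_F$, so the error is at least $\|w\circ A\|_F$ for one of them. Lemma 2.7 gives the lower bound.

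To prove (2.12), choose

$$a_k=\#\{\ell\ge k:w_{k\ell}>\tau_N\},\qquad b_k=\#\{j\ge k:w_{jk}>\tau_N\}.$$

Their total sum is at most $2N$. With $t_k=\min\{w_{kk},\tau_N\}$ we have $\eta(a,b)^2\le2\sum_kt_k^2$. Keeping only the terms with $\ell\le k$ in (2.6) gives

$$\rho_N^2\ge\sum_k\min\{1,k/N\}\,t_k^2.$$

Hence $\sum_{k>\sqrt N}t_k^2\le\sqrt N\rho_N^2$. The remaining terms add up to at most $\sqrt N\tau_N^2\le\sqrt N\rho_N^2$. ∎

**Remark 2.9.** Theorems 2.5 and 2.8 give $e_{2N}\le16N^{1/4}s_N$. Corollary 2.11 below, with $\alpha=\beta>1/2$, shows that the exponent $1/4$ cannot be lowered.

### 2.5. Approximation with encoded sources and detectors

The loss of the deterministic methods can be avoided by adding $N$ random source–detector pairs to the $N$ pairs in $\Gamma$. With independent standard Gaussian variables $g_{ik},h_{i\ell}$, let

$$\xi_i=\Big(\sum_{k\le N}g_{ik}z_k\Big)\otimes\Big(\sum_{\ell\le N}h_{i\ell}y_\ell\Big),\qquad i\in[N].$$

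Define $\mathcal S:\mathbb{HS}(\mathbb Y,\mathbb Z')\to\mathbb R^{2N}$ by

$$\mathcal S\mathcal M=\Big(\big((\mathcal M,\mathcal E_{k\ell})\big)_{(k,\ell)\in\Gamma},\ \big(N^{-1/2}(\mathcal M-\mathcal Q_\Gamma\mathcal M,\xi_i)\big)_{i\in[N]}\Big).$$

The vector $\mathcal S\mathcal M$ is determined by $2N$ scalar measurements, each with one source and one detector. Their choice does not depend on $\mathcal D$.

Let $\mathcal P$ be the orthogonal projection in $\mathbb X$ onto the span of the vectors $\mathcal T^\star\mathcal E_{k\ell}$, $(k,\ell)\in\Gamma$, and $\mathcal T^\star\xi_i$, $i\in[N]$. As in randomized range finding [12], let $\mathcal Q$ be the orthogonal projection onto the range of $\mathcal T\mathcal P$. Then $\mathcal Q\mathcal T$ has rank at most $2N$ and can be computed with at most $6N$ evaluations.

**Theorem 2.10.** *Let Assumption 2.1 hold, let $\mathcal D$ be admissible, and put $p_N=\min\{e^{-8},e^{-N/32}\}$. With probability at least $1-p_N$,*

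$$\|\mathcal Tc\|^2\le64\,|\mathcal S\mathcal Tc|^2+258\,\rho_N^2\|c\|^2\qquad\text{for all }c\in\mathbb X. \tag{2.13}$$

*In that event, $\|\mathcal T-\mathcal Q\mathcal T\|\le17\rho_N$.*

*Proof.* We combine Lemma 2.3 with Mendelson's small-ball argument [16], which is also used for tensor sketches in [5]. We show that, with the stated probability,

$$\|\mathcal Rc\|^2\le\frac{64}N\sum_{i=1}^N(\mathcal Rc,\xi_i)^2+256\rho_N^2\|c\|^2\qquad\text{for all }c. \tag{2.14}$$

If $N\le256$ or $\rho_N=0$, this always holds, because $\|\mathcal R\|^2\le N\rho_N^2$. Otherwise, by homogeneity, it suffices to consider

$$\mathcal C=\{c:\|\mathcal Rc\|=1,\ \|c\|\le1/(16\rho_N)\},$$

and we may assume that this set is nonempty.

Let $\phi(t)=\min\{|t|,1\}$, so that $\phi(t)\ge|t|-t^2/4$. For $c\in\mathcal C$, the variable $(\mathcal Rc,\xi_1)$ has the form $g^\top Mh$ with $\|M\|_F=1$. Its second moment is one. By (2.1), its first absolute moment is $\sqrt{2/\pi}\,\mathbb E|Mh|\ge2/\pi$. Thus

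$$\mathbb E\,\phi((\mathcal Rc,\xi_1))\ge\frac2\pi-\frac14>\frac38.$$

Consider the deviation

$$\Delta=\sup_{c\in\mathcal C}\Big(\mathbb E\,\phi((\mathcal Rc,\xi_1))-\frac1N\sum_i\phi((\mathcal Rc,\xi_i))\Big).$$

Let $\epsilon_i$ be independent random signs. Symmetrization and the contraction principle for the $1$-Lipschitz function $\phi$, see [4, Chapter 11], give

$$\mathbb E\Delta\le\frac2N\,\mathbb E\sup_{c\in\mathcal C}\sum_i\epsilon_i(\mathcal Rc,\xi_i)\le\frac1{8N\rho_N}\,\mathbb E\Big\|\sum_i\epsilon_i\mathcal R^\star\xi_i\Big\|\le\frac{\sqrt N\,\|\mathcal R\|_{\mathbb{HS}}}{8N\rho_N}\le\frac18.$$

Changing one $\xi_i$ changes $\Delta$ by at most $1/N$. The bounded differences inequality [4, Chapter 6] gives $\mathbb P(\Delta>\mathbb E\Delta+t)\le e^{-2Nt^2}$. Hence $\Delta\le1/4$ with probability at least $1-e^{-N/32}$. In that event, every $c\in\mathcal C$ satisfies

$$\Big(\frac1N\sum_i(\mathcal Rc,\xi_i)^2\Big)^{1/2}\ge\frac1N\sum_i\phi((\mathcal Rc,\xi_i))\ge\frac18.$$

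This proves (2.14).

The $\xi_i$ lie in the range of $\mathcal Q_{[N]^2}$, so

$$|\mathcal S\mathcal Tc|^2=\|\mathcal Q_\Gamma\mathcal Tc\|^2+\frac1N\sum_i(\mathcal Rc,\xi_i)^2.$$

Now (2.13) follows from (2.7) and (2.14). Finally, $\mathcal S\mathcal T$ vanishes on the kernel of $\mathcal P$, and $(I-\mathcal Q)\mathcal T=(I-\mathcal Q)\mathcal T(I-\mathcal P)$. Therefore $\|\mathcal T-\mathcal Q\mathcal T\|\le\sqrt{258}\,\rho_N\le17\rho_N$. ∎

No approximation of rank less than $N$, however it is computed, has an error below $\sigma_N(\mathcal T)$. By Theorem 2.5, the construction is thus worst-case optimal up to absolute constants in the rank and in the error.

### 2.6. Algebraic decay

The definitions of $\rho_N$ and $\eta_N$ are symmetric in $\mathcal U$ and $\mathcal V$, so we may assume $\alpha\ge\beta$.

**Corollary 2.11.** *Let $\nu_k\simeq k^{-\alpha}$ and $\mu_k\simeq k^{-\beta}$, with $\alpha\ge\beta>0$ and $\alpha+\beta>1/2$. Then, for $N\ge2$,*

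$$s_N\simeq\rho_N\simeq\begin{cases}N^{-\beta},&\alpha>\max\{\beta,1/2\},\\ N^{-\beta}(\log N)^\beta,&\alpha=\beta>1/2,\\ N^{-\beta}(\log N)^{1/2},&\alpha=1/2>\beta,\\ N^{-1/2}\log N,&\alpha=\beta=1/2,\\ N^{1/2-\alpha-\beta},&\alpha<1/2,\end{cases}$$

$$e_N\simeq\eta_N\simeq\begin{cases}N^{-\beta},&\alpha>\beta+1/2,\\ N^{-\beta}(\log N)^{\beta+1/2},&\alpha=\beta+1/2,\\ N^{1/4-(\alpha+\beta)/2},&\alpha<\beta+1/2.\end{cases}$$

*If only the one-sided bounds (1.3) hold, the upper bounds remain valid.*

*Proof.* Both $\rho_N$ and $\eta_N$ are monotone and homogeneous in the weights, so we may take $w_{k\ell}=k^{-\alpha}\ell^{-\beta}$. The listed rates change only by constants when $N$ is multiplied by a constant. By Theorems 2.5 and 2.8, it therefore suffices to evaluate $\rho_N$ and $\eta_N$.

*Step 1: the sequence $\rho_N$.* For $x\ge1$, the number of weights that are at least $x^{-\beta}$ equals $\sum_k\lfloor xk^{-\alpha/\beta}\rfloor$. This has the order $x$ if $\alpha>\beta$, and $x\log(ex)$ if $\alpha=\beta$. Hence $\tau_N\simeq N^{-\beta}$ and $\tau_N\simeq(N/\log N)^{-\beta}$, respectively. The second term in (2.6) has the order $N^{1-2\alpha-2\beta}$.

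Let $\alpha>1/2$, and put $\kappa_\ell=(\tau_N\ell^\beta)^{-1/\alpha}$. Then

$$\sum_k\min\{w_{k\ell},\tau_N\}^2\le\tau_N^2\int_0^\infty\min\{1,(\kappa_\ell/t)^{2\alpha}\}\,dt\lesssim\tau_N^2\kappa_\ell.$$

Both for $\alpha>\beta$ and for $\alpha=\beta$, we have $\sum_{\ell\le N}\kappa_\ell\simeq N$. Since also $N^{1-2\alpha-2\beta}\lesssim\tau_N^2$, it follows that $\rho_N\simeq\tau_N$.

Let $\alpha\le1/2$. Then

$$\rho_N^2\simeq\frac1N\sum_{k\le N}k^{-2\alpha}\sum_{\ell\le N}\ell^{-2\beta}.$$

The upper bound follows by dropping the minimum in (2.6). For the lower bound, keep the terms with $k,\ell\ge\sqrt N$, for which $w_{k\ell}\le\tau_N$. This restriction preserves the order of both sums. The last three cases follow.

*Step 2: the sequence $\eta_N$.* Without assuming an ordering of $\alpha$ and $\beta$, put

$$F_N(\alpha,\beta)=\inf\Big\{\sum_kk^{-2\alpha}(k+a_k)^{-2\beta}:\sum_ka_k\le N\Big\}.$$

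Let $\theta=2\alpha/(2\beta+1)$ and $H=\sum_{k\le\sqrt N}k^{-\theta}$. We claim that

$$F_N(\alpha,\beta)\simeq N^{-2\beta}H^{2\beta+1}\gtrsim N^{1/2-\alpha-\beta}. \tag{2.15}$$

The last inequality follows from $H\gtrsim N^{(1-\theta)/2}$. For any feasible $a$ we have $\sum_{k\le\sqrt N}(k+a_k)\le2N$, and Hölder's inequality gives

$$H^{2\beta+1}\le(2N)^{2\beta}\sum_{k\le\sqrt N}k^{-2\alpha}(k+a_k)^{-2\beta}.$$

Conversely, take $a_k=\lfloor Nk^{-\theta}/H\rfloor$ for $k\le\sqrt N$, and $a_k=0$ otherwise. The terms with $k\le\sqrt N$ add up to at most $N^{-2\beta}H^{2\beta+1}$. The others contribute $O(N^{1/2-\alpha-\beta})$. This proves (2.15).

The cases $\theta>1$, $\theta=1$, and $\theta<1$ give the squares of the three listed rates. For $\alpha\ge\beta$ we have $2\beta/(2\alpha+1)<1$, and hence $F_N(\beta,\alpha)\simeq N^{1/2-\alpha-\beta}\lesssim F_N(\alpha,\beta)$. The assertion now follows from

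$$F_N(\alpha,\beta)\le\eta_N^2\le F_{\lfloor N/2\rfloor}(\alpha,\beta)+F_{\lfloor N/2\rfloor}(\beta,\alpha).\qquad∎$$

Solving for $N$ gives the table in Section 1.3. For $\alpha>1/2$, the rates for $s_N$ are attained by the single operator of Remark 2.6.

## 3. Fluorescence optical tomography

We use the setting of [8, Section 3]. The domain $\Omega\subset\mathbb R^d$, $d=2,3$, is bounded and smooth, and

$$\mathbb X=L^2(\Omega),\qquad\mathbb U=\mathbb V=H^1(\Omega),\qquad\mathbb Y=\mathbb Z=H^1(\partial\Omega).$$

The operators $\mathcal U$ and $\mathcal V$ solve diffusion equations with Robin boundary data at the excitation and emission wavelengths, and $\mathcal D(c)u=cu$. It is shown there that $\mathcal D$ is bounded and that (1.3) holds with $\alpha=\beta=3/(2d-2)$. Corollary 2.11 therefore yields

$$\sigma_N(\mathcal T)\lesssim\Big(\frac{\log N}N\Big)^{3/(2d-2)}.$$

The following ranks suffice for (1.2).

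| | bounds of [8] | Theorem 2.8 (deterministic) | Theorem 2.10 (randomized) |
|---|---|---|---|
| $d=2$ | $\delta^{-1-\varepsilon}$ | $\delta^{-4/5}$ | $\delta^{-2/3}\log(1/\delta)$ |
| $d=3$ | $\delta^{-8/3}$ | $\delta^{-2}$ | $\delta^{-4/3}\log(1/\delta)$ |

The last two columns are the best bounds of their kind that follow from (1.3) and the boundedness of $\mathcal D$. We do not claim that they are sharp for this particular multiplication operator.

## 4. Algorithmic realization and complexity estimates

### 4.1. Setup and recompression

By Lemma 2.7, it suffices to optimize $a_k,b_k$ for $k<2\sqrt N$, with total length $6N$, to reach the error $\sqrt6\,e_N$. This is a finite allocation problem that involves only the singular values of $\mathcal U$ and $\mathcal V$. For algebraic decay, the proof of Corollary 2.11 gives explicit lengths. The deterministic approximation is then assembled as in [8], with a different index set.

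Both constructions can be followed by the recompression of [8, Lemma 2.7]. Suppose that $\|\mathcal T-\mathcal Q\mathcal T\|\le\delta$, and discard the singular values of $\mathcal Q\mathcal T$ that do not exceed $\delta$. The two errors have orthogonal ranges, so the total error is at most $\sqrt2\,\delta$. Since $\sigma_j(\mathcal Q\mathcal T)\le\sigma_j(\mathcal T)$, the final rank is at most that of the truncated singular value decomposition of $\mathcal T$ with accuracy $\delta$.

### 4.2. Inversion from the encoded measurements

The projection $\mathcal Q$ of Theorem 2.10 requires up to $2N$ forward evaluations, which can be expensive. They are unnecessary for solving (1.1) if the noise does not depend on the encoding. Put $\mathcal B=\mathcal S\mathcal T$, and consider the Tikhonov approximation

$$c_\lambda=\mathcal B^\star(\mathcal B\mathcal B^\star+\lambda)^{-1}\mathcal S\mathcal M^\delta.$$

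**Corollary 4.1.** *Let Assumption 2.1 hold and let $\mathcal D$ be admissible. Suppose that $c^\dagger=(\mathcal T^\star\mathcal T)^\gamma f$ with $0<\gamma\le1/2$. Let $\mathcal M^\delta$ be independent of the $\xi_i$, with $\|\mathcal M^\delta-\mathcal Tc^\dagger\|\le\delta$. Fix $t>1$ and $\lambda>0$ with $\lambda\ge5\rho_N^2$. Then, with probability at least $1-p_N-t^{-2}$,*

$$\|c_\lambda-c^\dagger\|\le8\lambda^\gamma\|f\|+\frac{t\,\delta}{2\sqrt\lambda}.$$

*Proof.* Let $\mathcal N=\mathcal M^\delta-\mathcal Tc^\dagger$ and $\mathcal A=\mathcal B^\star\mathcal B+\lambda$. Then

$$c_\lambda-c^\dagger=-\lambda\mathcal A^{-1}c^\dagger+\mathcal A^{-1}\mathcal B^\star\mathcal S\mathcal N.$$

Estimate (2.13) gives $\mathcal T^\star\mathcal T\le64\mathcal A$. The function $x\mapsto x^{2\gamma}$ is operator monotone, so $\|\mathcal A^{-\gamma}(\mathcal T^\star\mathcal T)^\gamma\|\le64^\gamma\le8$. The first term is thus bounded by $8\lambda\|\mathcal A^{\gamma-1}\|\|f\|\le8\lambda^\gamma\|f\|$.

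For the second term, $\|\mathcal A^{-1}\mathcal B^\star\|\le1/(2\sqrt\lambda)$. The expectation over the encoding satisfies $\mathbb E|\mathcal S\mathcal N|^2=\|\mathcal Q_{[N]^2}\mathcal N\|^2\le\delta^2$. By Markov's inequality, $|\mathcal S\mathcal N|\le t\delta$ with probability at least $1-t^{-2}$. ∎

Choose $\lambda=\delta^{2/(2\gamma+1)}$ and $N$ so large that $5\rho_N^2\le\lambda$. The error is then $O(\delta^{2\gamma/(2\gamma+1)})$, which is the standard rate for Tikhonov regularization with the full data [9]. In the discrete setting of [8], with $m$ unknowns and diagonal $\mathcal D(c)$, the matrices $\mathcal B$ and $\mathcal B\mathcal B^\star$ can be formed in $O(N^2m)$ operations once the leading singular vectors of $\mathcal U$ and $\mathcal V$ are available.

## 5. Summary

Under Assumption 2.1, and up to absolute constants in the error and in $N$, the sequences $\rho_N$ and $\eta_N$ describe the worst-case singular values of $\mathcal T$ and the worst-case error of the best deterministic method based on evaluations. The condition $\alpha>\beta+1/2$ of [8] is exactly what such methods need to reach the rate $N^{-\beta}$ for all bounded couplings. The singular values have this rate already for $\alpha>\max\{\beta,1/2\}$, and encoded sources and detectors attain it with high probability. The constants have not been optimized, and the methods have not been tested numerically.
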